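# On the Complexity of Conclusive Update under Common Knowledge of Helpfulness

Claude

*Autonomous unpublished manuscript*

A language is identified with certainty once the data exclude every rival language. A finite sample that does this is a *definite finite tell-tale set* (DFTT; Lange & Zeugmann, 1992; Mukouchi, 1992). Gierasimczuk (2010, Chapter 6; see also Gierasimczuk & de Jongh, 2013) compares two helpful teachers. The first presents a *minimal* DFTT, from which nothing can be removed. The second presents a *minimal-size* DFTT, one of least cardinality. The first teacher's task takes polynomial time, and the second's is NP-hard.

In that analysis the learner draws no conclusions from the teacher's helpfulness. Suppose that he does. He can then discard a language that is consistent with the data, on the ground that a helpful teacher would not have chosen these data for it. Knowing this, the teacher can shorten her samples. The learner then discards more, and so on. We ask what becomes of the comparison between the two teachers when their policy is common knowledge. In particular:

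1. How hard is it to carry out a fixed number of levels of this reasoning?
2. How many levels are there before it stabilizes?
3. How hard is it to determine its limit?

The answers for explicitly listed finite classes of finite sets $S_1,\dots,S_m$ are collected below, with $u=|\bigcup_i S_i|$. *Elimination* is the problem of deciding whether a given sample lets the learner discard a given language.

| | minimal policy | minimal-size policy |
|---|---|---|
| finding one DFTT (known) | PTIME | NP-hard |
| elimination at a fixed level $k\ge1$ | $\Pi^p_k$-complete | $\Pi^p_k$-hard |
| number of levels, worst case | $2^{\Theta(u)}$ | at most $\sum_i\lvert S_i\rvert$ |
| elimination in the limit | **EXPTIME-complete** | **PSPACE-complete** |

At each fixed level the minimal policy is no harder than the minimal-size policy. In the limit the order is reversed, strictly so unless PSPACE = EXPTIME. Moreover, with no complexity-theoretic assumption, no polynomial-time algorithm finds even one limit sample of the minimal teacher.

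The idea of iterating the reasoning is due to Zilles, Lange, Holte & Zinkevich (2011), following a related model of Balbach (2008). They apply it to labelled samples of least size and call the size of the largest limit sample the *subset teaching dimension*. Their work, like that of Mansouri et al. (2022), concerns sample sizes. Among neighbouring parameters, the no-clash teaching dimension is NP-hard (Kirkpatrick et al., 2019), and the recursive teaching dimension is computable in quasi-polynomial time, which is optimal under the Exponential Time Hypothesis (Manurangsi, 2023). We know of no earlier classification of the subset teaching dimension, nor of the iteration under the minimal policy. Our results imply that it is PSPACE-complete to decide whether the subset teaching dimension equals 1.

We proceed as follows. After the definitions and upper bounds, we introduce *masks*, which keep chosen samples ambiguous for a chosen number of levels. We use them first for the limit of the minimal policy, and then for the finite levels and the limit of the minimal-size policy. Finally we turn to infinite classes, where the reasoning can run through all recursive ordinals.

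## 1 Basic Definitions and Upper Bounds

Until Section 5, a *class* is a finitely identifiable family $\mathcal C=\{S_1,\dots,S_m\}$ of finite sets with $m\geq 2$. Finite identifiability here means that no $S_i$ is contained in another. A DFTT of $S_i$ is a subset of $S_i$ contained in no other $S_j$. We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$. The sets $X-x$ with $x\in X$ are the *facets* of $X$.

**Definition 1.1.** The family $T_i^t$ of *messages of $S_i$ at level $t$* is defined by recursion, starting from $T_i^0=\{S_i\}$. At level $t$, a set $X$ is

1. *covered by $S_i$* if it is contained in a member of $T_i^t$;
2. *shared* if it is covered by two different languages;
3. *conclusive for $S_i$* if it is covered by $S_i$ and is not shared.

Under the *minimal policy*, $T_i^{t+1}$ consists of the inclusion-minimal sets that are conclusive for $S_i$ at level $t$. Under the *minimal-size policy*, it consists of those of least cardinality.

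Thus $T_i^1$ is the family of all minimal, respectively minimal-size, DFTTs of $S_i$. A learner who expects a level-$t$ message can discard $S_i$ as soon as the data are not covered by $S_i$. The fastest such learner answers as soon as the data are conclusive.

**Proposition 1.2.** *Under either policy the following hold.*

1. *Every language has a message at every level, and every level-$t$ message is conclusive at level $t$. The family of sets covered by a language decreases with $t$.*
2. *If all facets of all members of $T_i^t$ are shared at level $t$, then $T_i^{t+1}=T_i^t$.*
3. *If all messages of a language are singletons, they never change again, and they contain no nonempty subset of another language's message.*

*Under the minimal policy, a level-$t$ message of $S_i$ remains a message at level $t+1$ iff all its facets are shared at level $t$. Otherwise $S_i$ never covers it again.*

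*Proof.* Each member of $T_i^{t+1}$ lies in a member of $T_i^t$, so covered sets decrease. A set that is not shared therefore never becomes shared, and (1) follows by induction. Under the hypothesis of (2), the conclusive sets are exactly the messages. Item (3) follows from (1) and (2), because $\emptyset$ is shared. Finally, a message is a minimal conclusive set iff its facets are shared, and the last sentence holds because $T_i^t$ is an antichain. □

The messages therefore stabilize. We denote their limit by $T_i^\infty$.

**Example 1.3.** The running example of Gierasimczuk (2010) already separates the policies.

| language | minimal: level 1 and limit | minimal-size: level 1 | minimal-size: level 2 and limit |
|---|---|---|---|
| $\{1,3,4\}$ | $\{1,4\},\{3,4\}$ | $\{1,4\},\{3,4\}$ | $\{4\}$ |
| $\{2,4,5\}$ | $\{2\},\{4,5\}$ | $\{2\}$ | $\{2\}$ |
| $\{1,3,5\}$ | $\{1,5\},\{3,5\}$ | $\{1,5\},\{3,5\}$ | $\{5\}$ |
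| $\{4,6\}$ | $\{6\}$ | $\{6\}$ | $\{6\}$ |

**Definition 1.4** (ELIMINATION$_t$ Problem, for $t\in\mathbb N\cup\{\infty\}$).

**Instance:** A class $\mathcal C$, a language $S_i\in\mathcal C$ and a set $X$, all listed explicitly.

**Question:** Does $X$ eliminate $S_i$ at level $t$, that is, is $X$ contained in no member of $T_i^t$?

**Proposition 1.5.**

1. *Under the minimal policy the messages are constant from level $2^u$ on, and all of them can be computed in exponential time. For fixed $k$, ELIMINATION$_k$ is in $\Pi_k^p$.*
2. *Under the minimal-size policy the messages are constant from level $\sum_i|S_i|$ on. ELIMINATION$_\infty$ and the sizes of the limit messages are computable in polynomial space.*

*Proof.* (1) The facets of level-$(t+1)$ messages are shared at level $t$. If the shared sets are the same at levels $t$ and $t+1$, the messages are therefore constant from level $t+1$ on. The family of shared sets can shrink fewer than $2^u$ times, and each level is computable in time $2^{O(u)}\mathrm{poly}(m)$.

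To verify that $S_i$ covers $X$ at level $k$, guess $Y\supseteq X$ and check that, at level $k-1$, $Y$ is conclusive for $S_i$ and its facets are shared. This takes polynomially many covering queries at level $k-1$. By induction, covering at level $k$ is in $\Sigma_k^p$.

(2) If the size of the messages of $S_i$ does not drop from level $t$ to level $t+1$, its smallest conclusive sets are exactly its level-$t$ messages. So every step that changes anything lowers the sum of these sizes. Covering at level $t+1$ is decided by running through the subsets of $S_i$, with recursive calls to level $t$. The recursion has polynomial depth, and each call stores polynomially many bits. □

## 2 Masks

Our reductions need to declare certain samples ambiguous. We first allow this by decree, and then show that extra languages have the same effect.

**Definition 2.1.** A *masked class* is a class together with finitely many *masks* $(Z,\tau)$. Here $Z$ is a finite set containing no language of the class, and $\tau\in\mathbb N\cup\{\infty\}$ is a *deadline*. Messages are defined as before, except that all subsets of $Z$ also count as shared at levels $t\le\tau$.

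Proposition 1.2 holds for masked classes, with the same proof.

To *impose* a family $\mathcal E$ of nonempty subsets of a language $S$ is to add the masks $(S\setminus E,0)$ for $E\in\mathcal E$. Every subset of $S$ conclusive at level 0 is then a *transversal* of $\mathcal E$, meaning that it meets each member. Consequently, if the minimal (or minimal-size) transversals are conclusive at level 0, they are exactly the level-1 messages of $S$.

**Definition 2.2.** A *screen* for $(Z,\tau)$ is a class without masks, built from $Z$ and from *fresh* elements, in which

1. $Z$ is shared at every level $t\le\tau$;
2. at every level $t>\tau$, all messages are fresh singletons.

**Lemma 2.3.** *Replace each mask of a masked class by a screen with its own fresh elements. The union of all the languages, original and new, as a family, is a class. In it every original language has the same messages as in the masked class, and every screen has the same messages as it has alone.*

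*Proof.* Each screen language contains a fresh element, since $Z$ is shared at level 0. An original language inside a screen language would lie inside $Z$. So no language contains another.

Assume the messages are as claimed at level $t$. Let $X$ be a subset of a message of the screen for $(Z,\tau)$. If $X$ has a fresh element, no language outside that screen covers it. Otherwise $X$ is already shared within the screen: for $t\le\tau$ because $X\subseteq Z$, and for $t>\tau$ because $X=\emptyset$.

Now let $X$ be a nonempty subset of a message of an original language. The screen for $(Z,\tau)$ covers $X$ iff $X\subseteq Z$ and $t\le\tau$. So all conclusive sets are as claimed, and hence so are the messages at level $t+1$. □

**Lemma 2.4.** *Under either policy, $(Z,\infty)$ and $(Z,0)$ have screens with two fresh elements and at most $|Z|+2$ languages. For each fixed finite $\tau$, a screen for $(Z,\tau)$ is computable in polynomial time.*

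*Proof.* For $\tau=\infty$, put $W=Z+a+b$ and take all facets of $W$ as languages. Each $W-y-y'$ is shared, so the messages never change, and $Z$ stays shared.

For finite $\tau$, take the languages $Z+a$ and $Z+b$. If $\tau>0$, add the masks $(Z+a-z,\tau-1)$ and $(Z+b-z,\tau-1)$ for $z\in Z$. Both languages remain their own messages through level $\tau$. At that level their conclusive subsets are those containing $a$, respectively $b$, so the next messages are $\{a\}$ and $\{b\}$. Remove the masks recursively by Lemma 2.3. This gives at most $(2|Z|+2)^{\tau+1}$ languages. □

This construction is exponential in the deadline. Under the minimal-size policy we can do better, because one small conclusive set makes a language abandon all its larger messages at once.

**Lemma 2.5.** *Under the minimal-size policy, a screen for $(Z,\tau)$ with $\tau$ finite is computable in time polynomial in $|Z|+\tau$.*

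*Proof.* We may assume $\tau\ge1$ and $Z=\{z_1,\dots,z_{d-1}\}$ with $d\ge2$, since otherwise $\{Z+a,Z+b\}$ is a screen. For $1\le s\le\tau$ and $1\le a\le d$, take a *core*
$$N_{s,a}=(y_{s,a,1},\dots,y_{s,a,d}).$$
All entries are fresh and distinct, except that $y_{\tau,a,l}=z_l$ for $l<d$. For $s\ge2$, the *prop* $N_{s,a}^l$ results from replacing the $l$-th entry of $N_{s,a}$ by a fresh element $q_{s,a}$. We also regard these tuples as sets. Let
$$\mathcal F_{s,l}=\{N_{s,l}\}\cup\{N^l_{s+1,a}:1\le a\le d\},\qquad G_{s,l}=\bigcup\mathcal F_{s,l},$$
where the props are omitted if $s=\tau$. The languages $G_{s,1},\dots,G_{s,d}$ form *generation $s$*.

Each core or prop lies only in its own language. Indeed, $y_{s,a,d}$ occurs only in $G_{s,a}$ and in generation $s-1$, the element $q_{s,a}$ occurs only in generation $s-1$, and $G_{s-1,l}$ omits $y_{s,a,l}$.

Fix $\mathcal F=\mathcal F_{s,l}$, and let $B_j$ be the set of $j$-th entries of its members. The $B_j$ are disjoint, and different members have different last entries. Impose on $G_{s,l}$ the sets $B_1,\dots,B_d$ and
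$$(B_d-M_d)+M_j\qquad\text{for }(M_1,\dots,M_d)\in\mathcal F,\ j<d.$$
Every member of $\mathcal F$ is a transversal. A transversal of size at most $d$ has exactly one element in each $B_j$, and choosing $M_d$ forces all the $M_j$. Thus the level-1 messages of $G_{s,l}$ are exactly $\mathcal F_{s,l}$.

We claim that at level $t$, for $1\le t\le\tau+1$, the generations $s\ge t$ still have these messages, while the earlier generations have only fresh singletons. Assume this for some $t\le\tau$.

* Let $s>t$. Each facet of a core $N_{s,a}$ lies in a prop belonging to generation $s-1\geq t$. Each facet of a prop $N_{s+1,a}^l$ lies in the core $N_{s+1,a}$ or in another prop $N_{s+1,a}^{l'}$. So all facets are shared, and generation $s$ is unchanged.
* For $s=t$, the set $\{y_{t,a,d}\}$ is conclusive for $G_{t,a}$ by Proposition 1.2(3). All the next messages of $G_{t,a}$ are therefore singletons. They are fresh, because $Z$ is shared by generation $\tau$.

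This proves the claim. Removing the masks of deadline 0 by Lemmas 2.3 and 2.4 gives the screen. □

## 3 The Limit of Minimal Teaching

A short list of languages can have exponentially many minimal DFTTs. We will make these DFTTs stand for the configurations of a machine, so that a DFTT is eventually shortened iff its configuration accepts.

The local mechanism resembles the peeling process used by Anderson & Mayr (1984) to prove P-completeness, and the erasing of triangles along free edges in Eğecioğlu & Gonzalez (1996). Here an exponentially large process of that kind has to be generated by a class of polynomial size.

From now on a truth assignment is identified with the set of literals it makes true.

**Theorem 3.1.** *Under the minimal policy, ELIMINATION$_\infty$ is EXPTIME-complete. It is EXPTIME-hard even to distinguish, for a given language $S_*$ and $o\in S_*$, whether the only limit message of $S_*$ is $S_*$ or $S_*-o$.*

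*Proof.* Membership is Proposition 1.5. We prove hardness in four steps.

**Step 1: programs.** A *program* has Boolean variables $v_1,\dots,v_n$ and finitely many *predicates* $f$, each with an index $i(f)\in\{1,\dots,n\}$. It also has finitely many *rules*. A rule consists of a *guard* (a conjunction of literals), a *body* (a set of predicates), and a *head* (a predicate outside the body).

A *fact* is a pair $(f,x)$ with $x$ an assignment. Write $x^i$ for $x$ with $v_i$ flipped. Put $D_0=\emptyset$, and let $(f,x)\in D_{t+1}$ iff there are a rule with head $f$ and an $x'\in\{x,x^{i(f)}\}$ such that

* $x'$ satisfies the guard, and
* $(g,x')\in D_t$ for every $g$ in the body.

The sets $D_t$ increase. Call the facts in their union *derivable*.

Derivability of a given goal $(f_*,x_*)$ is EXPTIME-hard. To see this, recall that EXPTIME equals alternating polynomial space (Chandra, Kozen & Stockmeyer, 1981). Take a one-tape alternating machine working on $n$ binary cells. We may assume that a branching state passes to two other states without writing or moving, and that every other non-halting state writes and moves deterministically.

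Use a predicate $[q,i,a]$ of index $i$ for each state $q$, head position $i$ and scanned bit $a$. In a fact, $x$ supplies the contents of the remaining cells. The rules with head $[q,i,a]$ are these:

* If $q$ accepts, there is one rule, with empty body.
* If $q$ is universal with successors $q_1,q_2$, there is one rule, with body $\{[q_1,i,a],[q_2,i,a]\}$.
* If $q$ is existential, there are two rules, each with one of those predicates as its body.
* If the machine writes $b$, moves to cell $i'$ and enters $q'$, there is for each bit $a'$ a rule with guard $v_i=b\wedge v_{i'}=a'$ and body $\{[q',i',a']\}$.

The guards in the first three cases are empty. A fact is derivable iff its configuration is accepting, and we take the initial configuration as the goal.

**Step 2: the class.** Let $V_j=\{v_j,\neg v_j\}$ and $\Lambda=\bigcup_jV_j$. Give each predicate $f$ two new elements $f^1,f^2$, its *apexes*. Give each rule $r$ two *ports* $\pi_{r,1},\pi_{r,2}$, and take one further port $\pi_*$. The ports are pairwise disjoint two-element sets of new elements.

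*Attach* to $\pi_{r,c}$ both apexes of every predicate in the body of $r$, and the apex $f^c$ of its head $f$. Attach both apexes of $f_*$ to $\pi_*$.

Take three more elements $w_1,w_2,w_3$. If an apex $\alpha$ is attached to the ports $\{a_1,b_1\},\dots,\{a_h,b_h\}$, form the cycle
$$w_1,w_2,w_3,a_1,b_1,\dots,a_h,b_h.$$
Its edges that are not ports are called *idle*. Each edge $e$ of this cycle gives a *triangle* $\Delta=e+\alpha$.

Let $\Delta$ have an apex of $f$, and let $i=i(f)$. For each $\ell\in V_i$ take the language
$$S_{\Delta,\ell}=\Delta\cup(\Lambda\setminus V_i)+\ell,$$
and impose on it $\{\ell\}$ and the three singletons of $\Delta$. Take also $S_*=x_*\cup\pi_*+o$, with $o$ new. Finally add the following masks, all with deadline $\infty$:

1. for each $j$, the set consisting of $\Lambda\setminus V_j$, all cycle vertices, and all apexes of predicates of index other than $j$;
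2. $\Lambda\cup e$, for each idle edge $e$;
3. $(\Lambda-\ell)\cup\pi_{r,c}$, for each port $\pi_{r,c}$ and each literal $\ell$ in the guard of $r$;
4. $S_*-y$, for each $y\in S_*-o$.

Call each set $x\cup\Delta$ a *token for* $(f,x)$, where $\Delta$ has an apex of $f$. Call $S_*$ a token as well. Every token has $n+3$ elements, lies in exactly one language, and lies in no mask. So we have a masked class.

By the imposed sets and the masks of type 1, every subset of $S_{\Delta,\ell}$ that is conclusive at level 0 contains a token. All facets of $S_*$ are shared at level 0. Hence the level-1 messages are exactly the tokens.

**Step 3: facets.** The following table lists the facets of a token $x\cup e+\alpha$ for $(f,x)$, at levels $t\ge1$. Note that only masks of type 1 contain apexes, and none of those contains a whole assignment.

| element removed | masked? | other tokens containing the facet, if it is unmasked |
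|---|---|---|
| literal of $v_j$, $j\ne i(f)$ | yes | |
| literal of $v_{i(f)}$ | no | only $x^{i(f)}\cup e+\alpha$ |
| an endpoint of $e$ | no | only $x\cup e'+\alpha$, with $e'$ the other edge of $\alpha$'s cycle at the remaining endpoint |
| $\alpha$ | iff $e$ is idle, or is a port of a rule whose guard fails at $x$ | $x\cup e+\beta$ for the other apexes $\beta$ attached to $e$; also $S_*$ if $x\cup e=S_*-o$ |

The only unmasked facet of $S_*$ is $S_*-o$. Distinct tokens on an unmasked facet always belong to distinct languages.

Call a token *alive* at level $t$ if it is a message at that level, and *dead* otherwise. Every message at a level $t\ge1$ lies in a token. If a message of another language contains a facet of a live token, it cannot equal that facet, since messages are not shared. By its size, it is then itself a live token. Proposition 1.2 now gives:

> (†) A live token survives to the next level iff each of its unmasked facets lies in another live token. Dead tokens stay dead.

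**Step 4: correctness.**

*Claim A. If $(f,x)\notin D_t$, all tokens for $(f,x)$ are alive at level $t+1$.*

This holds for $t=0$. Suppose $(f,x)\notin D_{t+1}$. Then neither $(f,x)$ nor $(f,x^{i(f)})$ is in $D_t$, so their tokens are alive at level $t+1$. This takes care of the facets in the second and third rows.

Consider an unmasked facet in the last row. If the port is $\pi_*$, or if $f$ is in the body of its rule, the other apex of $f$ provides a live token. Otherwise $f$ is the head and the guard holds at $x$. Since $(f,x)\notin D_{t+1}$, some $g$ in the body has $(g,x)\notin D_t$, and $g$ provides a live token. By (†), the tokens for $(f,x)$ survive to level $t+2$.

*Claim B. If $(f,x)\in D_t$, all tokens for $(f,x)$ eventually die.*

Use induction on $t$. Let a rule $r$ and an assignment $x'$ witness $(f,x)\in D_t$. Eventually all tokens for the body facts at $x'$ are dead. For $c=1,2$, the token $x'\cup\pi_{r,c}+f^c$ then has no live companion on its unmasked facet $x'\cup\pi_{r,c}$, so it dies. By the third row, death spreads around the cycle of $f^c$. By the second row, it spreads to the assignment with $v_{i(f)}$ flipped. This accounts for all tokens for $(f,x)$.

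If the goal is not derivable, Claim A shows that $S_*$ stays alive. If it is derivable, Claim B shows that $S_*-o$ becomes conclusive. All other proper subsets of $S_*$ are masked forever, so $S_*-o$ is then the only limit message. Lemmas 2.3 and 2.4 remove the masks in polynomial time. □

Since P ≠ EXPTIME, the polynomial-time algorithm for finding a minimal DFTT has no counterpart in the limit.

**Corollary 3.2.** *No polynomial-time algorithm finds a member of $T_i^\infty$ under the minimal policy.*

**Corollary 3.3.** *Under the minimal policy, the worst-case number of levels before stabilization, over classes on at most $u$ elements, is $2^{\Theta(u)}$. The lower bound is attained with $O(u^2)$ languages.*

*Proof.* The upper bound is Proposition 1.5. For the lower bound, apply the construction to a fixed deterministic machine that runs a binary counter on its $n$ cells and accepts after $2^{\Omega(n)}$ steps. Its program has $O(n)$ predicates and rules, with guards and bodies of bounded size. There are thus $O(n)$ triangles and $O(n)$ masks, each mask with deadline 0 or $\infty$. The final class has $O(n)$ elements and $O(n^2)$ languages.

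The goal is derivable, but lies outside $D_t$ for some $t=2^{\Omega(n)}$. By Claim A and (†), the message of $S_*$ changes after level $t$. □

## 4 Finite Levels and Minimal-Size Teaching

The preceding construction needs a language to keep some messages while others shrink. The minimal-size policy forbids this. We now give a construction that works under both policies, in which each level evaluates one quantifier.

### 4.1 A Cascade of Languages

Let $\varphi$ be a nonempty conjunction of nonempty clauses, with variables divided into nonempty blocks $X_1,\dots,X_k$. Consider the sentence
$$\Phi=\exists X_1\,\neg\exists X_2\,\neg\cdots\neg\exists X_k\,\varphi.$$
Its truth is $\Sigma_k^p$-complete for fixed $k$, and PSPACE-complete when $k$ is part of the input (Stockmeyer, 1976; Wrathall, 1976).

Let $\Lambda_j$ be the set of literals over $X_1\cup\dots\cup X_j$. A *$j$-assignment* is an assignment to these variables. Let $E_{k-1}$ consist of the $(k-1)$-assignments that extend to a model of $\varphi$. For $1\le j<k$, let $E_{j-1}$ consist of the $(j-1)$-assignments that extend to a $j$-assignment outside $E_j$. Then $\Phi$ is true iff $\emptyset\in E_0$.

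Let $\Gamma$ be a nonempty set of new elements, and fix $\gamma_0\in\Gamma$. For $0\le j<k$, put $t_j=k-j$ and
$$L_j=\Lambda_j\cup\Gamma+p_j,$$
with $p_j$ new. The masks belonging to $L_j$ are the following.

* With deadline $t_j$: the sets $L_j\setminus\{v,\neg v\}$ for $v\in X_1\cup\dots\cup X_j$, the sets $L_j-\gamma$ for $\gamma\in\Gamma-\gamma_0$, and $L_j-\gamma_0-p_j$.
* With deadline $t_j-1$: the sets $L_j-p_j$ and $L_j-\gamma_0$. As an exception, $L_0-\gamma_0$ has deadline $t_0=k$.

A *source* is one more language $L_k$, with masks of deadline 0 that are proper subsets of it. Its elements outside $\Lambda_{k-1}\cup\Gamma$ are called *private* and must occur in no other $L_j$. We require two things of its level-1 messages.

* (A) Each contains a private element, and its non-private part lies in $x\cup\Gamma$ for some $(k-1)$-assignment $x$.
* (B) For a $(k-1)$-assignment $x$, one of them contains $x\cup\Gamma$ iff $x\in E_{k-1}$.

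We call the masked class $L_0,\dots,L_k$ a *cascade*.

**Lemma 4.1.** *In a cascade, under either policy, the following hold for $0\le j<k$, where $x$ ranges over $j$-assignments.*

1. *At levels $1,\dots,t_j$, the messages of $L_j$ are the sets $x\cup\Gamma+p_j$.*
2. *At level $t_j$, the language $L_{j+1}$ covers $x\cup\Gamma$ iff $x\in E_j$.*
3. *From level $t_j+1$ on, all messages of $L_{j+1}$ are singletons.*

*Proof.* Before level $t_j$ all masks of $L_j$ are in force. A conclusive subset of $L_j$ must then contain some $x\cup\Gamma+p_j$. These sets lie in no mask and in no other language, which gives (1).

We prove (2) and (3) by downward induction. For $j=k-1$, item (2) is (B). At level 1, each private element of a source message is conclusive on its own, while subsets without private elements are covered by $L_{k-1}$, by (A) and (1). This gives (3).

Now let $j\geq1$, and assume (2) and (3) for $j$ and all larger indices. At level $t_j$, just two proper subsets of $x\cup\Gamma+p_j$ escape the masks of $L_j$:
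$$x\cup(\Gamma-\gamma_0)+p_j\qquad\text{and}\qquad x\cup\Gamma.$$
The first is conclusive, as it contains $p_j$. For the second, observe that

* the languages $L_i$ with $i<j$, and their masks, contain no literal over $X_j$;
* the masks of the $L_i$ with $i>j$ have expired;
* the $L_i$ with $i>j+1$ have only singleton messages.

By (2), $x\cup\Gamma$ is therefore conclusive iff $x\notin E_j$. The two displayed sets have the same size. So under either policy the messages of $L_j$ at level $t_j+1=t_{j-1}$ are all sets of the first kind, together with the sets $x\cup\Gamma$ for $x\notin E_j$. This proves (2) for $j-1$.

At that level the masks of $L_j$ have expired too, and $L_{j+1}$ has only singleton messages. Thus $p_j$ and each literal over $X_j$ are conclusive on their own. Any subset of a message that avoids these elements is covered by $L_{j-1}$. This proves (3) for $j-1$. □

### 4.2 Finite Levels

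For $k=1$ and the minimal policy, the next theorem amounts to the NP-completeness of extending a set to a minimal transversal, due to Boros, Gurvich & Hammer (1998). Our first source is a standard reduction for that problem.

**Theorem 4.2.** *For each fixed $k\ge1$, ELIMINATION$_k$ is $\Pi_k^p$-complete under the minimal policy and $\Pi_k^p$-hard under the minimal-size policy.*

*Proof.* By Lemma 4.1(2), $\Gamma$ eliminates $L_1$ at level $k$ iff $\Phi$ is false. All deadlines are at most $k$, so the masks can be removed in polynomial time. Given Proposition 1.5, it remains to construct the sources.

*Minimal policy.* Let $\Gamma$ have one element for each clause of $\varphi$. Let $L_k$ consist of $\Lambda_{k-1}\cup\Gamma$ and a private copy $\ell'$ of each $\ell\in\Lambda_k$. Impose the edges of the graph that joins

* $\ell'$ to $(\neg\ell)'$;
* each $\ell\in\Lambda_{k-1}$ to $\ell'$;
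* each clause to the copies of its literals.

Every vertex cover contains a private element, so the level-1 messages are the minimal vertex covers.

A set $Y\subseteq\Lambda_{k-1}\cup\Gamma$ lies in a minimal vertex cover iff it is satisfiable as a set of literals and clauses. Indeed, the complement of such a cover is a maximal independent set. Its primed literals are consistent, and each member of $Y$ is adjacent to one of them. Conversely, the copies of the literals in a model of $Y$ extend to a maximal independent set, which must avoid $Y$. Conditions (A) and (B) follow.

*Minimal-size policy.* For $k\ge2$ we may assume that $\varphi$ is satisfiable: put a new variable $z$ into $X_{k-1}$ and add the literal $z$ to every clause. This does not change $E_{k-2}$.

For arbitrary $\Gamma$, let $L_k=\Lambda_k\cup\Gamma$. Impose the pairs $\{v,\neg v\}$, the singletons of $\Gamma$, and the clauses of $\varphi$. The minimal-size transversals are the sets $x\cup\Gamma$ with $x$ a model of $\varphi$. The literals over $X_k$ are private, so (A) and (B) hold.

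For $k=1$, put $z$ into $X_1$ instead, again adding it to every clause, and use the same source. Then $\{\neg z\}$ eliminates $L_1$ at level 1 iff the original formula is unsatisfiable. □

### 4.3 The Limit of Minimal-Size Teaching

**Theorem 4.3.** *Under the minimal-size policy, ELIMINATION$_\infty$ is PSPACE-complete. Moreover, for every $g\geq2$, it is PSPACE-hard to distinguish classes whose limit messages are all singletons from classes whose largest limit message has size $g$. The reduction is also polynomial in $g$.*

*Proof.* Membership is Proposition 1.5. For hardness, take $\Phi$ with $k\ge2$ part of the input and $\varphi$ satisfiable. Let $W$ have $g+1$ elements. For each $w\in W$ build a cascade with $\Gamma=W-w$ and the minimal-size source. The cascades have no common elements outside $W$. By Lemmas 2.3 and 2.5, the masks of their union can be removed in polynomial time.

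A set lying in a language of one cascade and in a language or mask of another is a proper subset of the first cascade's $\Gamma$. It is masked through level $k$ by the masks of that cascade's $L_0$. So the cascades do not affect each other's messages through level $k+1$.

At level $k$, the only proper subset of $L_0=\Gamma+p_0$ that is not masked is $\Gamma$. By Lemma 4.1, it is conclusive iff $\Phi$ is false. At level $k+1$, all languages other than the copies of $L_0$ have only singleton messages, the screens included. There are two cases.

* If $\Phi$ is false, the copies of $L_0$ have the messages $W-w$. Each facet $W-w-w'$ is shared, so these messages of size $g$ remain forever.
* If $\Phi$ is true, each copy has the message $\Gamma+p_0$. Its masks have expired, so $\{p_0\}$ is conclusive. At level $k+2$ all messages are singletons.

In particular, $\Gamma$ eliminates $L_0$ in the limit iff $\Phi$ is true. □

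We now transfer the result to labelled samples. Let $\mathcal H$ be a family of subsets of a finite domain $U$, and represent each $H\in\mathcal H$ by
$$\{(y,1):y\in H\}\cup\{(y,0):y\in U\setminus H\}.$$
These sets form a class. The *subset teaching dimension* $\mathrm{STD}(\mathcal H)$ of Zilles et al. (2011) is the largest size of a limit message of this class under the minimal-size policy.

**Corollary 4.4.** *Deciding whether $\mathrm{STD}(\mathcal H)=1$, for an explicitly listed $\mathcal H$, is PSPACE-complete. For every $g\geq 2$, distinguishing the values $1$ and $g$ is PSPACE-hard.*

*Proof.* Membership is again Proposition 1.5. Given a class $\mathcal C$ on $u$ elements, form $\mathcal H$ by adding, for each $i<j$, exactly $u+3$ sets $(S_i\cap S_j)+p$, each with its own new element $p$.

Consider a labelled sample of $S_i$. If its positive part is a DFTT in $\mathcal C$, that part alone excludes every other member of $\mathcal H$. Otherwise the positive part lies in some $S_i\cap S_j$. To exclude the sets added for this pair, the sample must contain $u+3$ examples $(p,0)$. Hence the level-1 messages of $S_i$ are its minimal-size DFTTs in $\mathcal C$, labelled positively.

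The only level-1 message of an added set is $\{(p,1)\}$, because each of its other examples is consistent with another set added for the same pair. By Proposition 1.2(3), the added sets have no further influence. So $\mathrm{STD}(\mathcal H)$ is the largest size of a limit message of $\mathcal C$, and Theorem 4.3 applies. □

## 5 Infinite Classes

Definition 1.1 also applies to infinite classes of finite languages, and it extends to ordinal levels. Each language changes its messages only finitely often, so at a limit ordinal we give it their eventual value.

Gierasimczuk (2010) calls an indexed family *strict preset finitely identifiable* if the finite list of all minimal DFTTs of a language is computable from its index. This makes level 1 fully effective, but the limit can still be far from effective. Below, $\omega_1^{CK}$ is the least non-recursive ordinal. Transfinite chains of reasoning about knowledge appear earlier in Parikh (1992).

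**Theorem 5.1.** *There is a strict preset finitely identifiable family of two-element languages for which, under either policy, the messages stabilize exactly at level $\omega_1^{CK}$, and the set of indices of languages that are eventually shortened is $\Pi^1_1$-complete.*

*Proof.* There is a uniformly recursive sequence of nonempty trees $R_e\subseteq\mathbb N^{<\omega}$ such that $\{e:R_e\text{ is well-founded}\}$ is $\Pi^1_1$-complete and the ranks of the well-founded $R_e$ are cofinal in $\omega_1^{CK}$. Every well-founded recursive tree has rank below $\omega_1^{CK}$ (Rogers, 1967, Chapter 16).

Join the $R_e$ under a new root to form a tree $R$. Let $R'$ result from adding all one-step extensions of nodes of $R$. Its leaves are the nodes outside $R$, so they form a recursive set. For each non-root node $\sigma\in R'$, with parent $\sigma^-$, take the language $S_\sigma=\{\sigma^-,\sigma\}$. Its only minimal DFTT is $\{\sigma\}$ if $\sigma$ is a leaf, and $S_\sigma$ otherwise. So the family is strict preset finitely identifiable.

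Let $\rho(\sigma)$ be the rank of the subtree of $R'$ at $\sigma$, with $\rho(\sigma)=\infty$ if that subtree is ill-founded. We claim that the message of $S_\sigma$ at level $\alpha$ is $S_\sigma$ if $\rho(\sigma)\ge\alpha$, and $\{\sigma\}$ otherwise.

The zero and limit cases are immediate. Suppose the claim holds at $\alpha$, and let $\rho(\sigma)\geq\alpha$. Then $\{\sigma^-\}$ is shared. If $\sigma^-$ is the root, this is because at least two $R_e$ are ill-founded. Otherwise it is because $\rho(\sigma^-)\geq\alpha$. The set $\{\sigma\}$ is shared iff some child of $\sigma$ has rank at least $\alpha$, that is, iff $\rho(\sigma)\geq\alpha+1$. This proves the claim at $\alpha+1$.

So $S_\sigma$ is shortened iff the subtree at $\sigma$ is well-founded, and then this happens at level $\rho(\sigma)+1$. Both assertions follow. □

## 6 Conclusions and Perspectives

We compared minimal and minimal-size teaching when the policy is common knowledge. A minimal-size teacher can change her messages only by lowering their common size. This bounds the number of levels linearly and leads to a PSPACE-complete limit. A minimal teacher can shorten her messages a few at a time, for exponentially many levels, and her limit is EXPTIME-complete. Avoiding redundant data is therefore easy when the learner takes the data at face value, and provably intractable when each party reasons fully about the other.

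Two questions remain. We have shown only hardness for the fixed levels of the minimal-size policy, and their exact complexity is open. Also, the classes in Theorem 3.1 have large limit messages. We do not know whether, under the minimal policy, it is EXPTIME-hard to decide that all limit messages are singletons.
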